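# Smooth Control Lyapunov Functions for Planar Bilinear Systems: A Flow Diagram with One Transcendental Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which planar bilinear systems $\dot x=Ax+(Nx+b)u$, with one unbounded input and a controllable pair $(A,b)$, have a smooth global control Lyapunov function. These are exactly the systems of this class that a smooth state feedback can stabilize globally. When four explicit polynomials in the coefficients are nonzero, the answer is a closed-form flow diagram. It consists of algebraic tests and one inequality for the integral of a rational function. For rational coefficients we also give a decision algorithm that covers the remaining systems of the class. An example shows that a transcendental test is unavoidable: the stabilizable systems do not form a semialgebraic set.

## 1 Introduction

We study the bilinear system
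$$\dot x=F_u(x):=f(x)+u\,g(x),\qquad f(x)=Ax,\quad g(x)=Nx+b,\tag{1}$$
with $x\in\mathbb R^2$, $u\in\mathbb R$ and $N=(n_{ij})$. The pair $(A,b)$ is always assumed to be controllable, and we use the normal form
$$A=\begin{pmatrix}0&1\\-a_0&-a_1\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix}.\tag{2}$$
A control Lyapunov function (CLF) is a $C^\infty$, positive definite, radially unbounded function $V$ such that
$$L_fV(x)<0\quad\text{whenever } x\ne0 \text{ and } L_gV(x)=0.\tag{3}$$
By Artstein [2] and Sontag [3], a CLF provides a globally stabilizing feedback.

Tibken, Lehn and Hofer [1] analysed (3) for quadratic $V$, the setting of Gutman's design [4], and summarized the outcome in a flow diagram. For unstable $A$ it succeeds only on exceptional parameter sets. A related restriction for homogeneous systems of higher dimension appears in [5]. When the quadratic test fails, one does not learn whether the system or the choice of $V$ is at fault.

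Other classifications restrict the feedback, the system or the domain. Koditschek and Narendra [6] treated linear feedback. The case $b=0$ was settled by Bacciotti and Boieri [7] and by Chabour, Sallet and Vivalda [8]. The planar results of Kawski [9] and of Dayawansa, Martin and Knowles [10] are local. Sun and Guo [11] used the orbits of $g$ to study global asymptotic controllability, which is weaker than the existence of a CLF. We know of no published classification for (1) with $b\ne0$ and arbitrary smooth feedback.

We give such a classification. Call (1) *regular* if
$$\det A\cdot\det N\cdot n_{11}\cdot\det(AN-NA)\ne0.\tag{4}$$
For regular systems, Theorem 1 gives necessary and sufficient conditions in closed form. They hold on open sets of unstable systems. For all systems (1), (2) with rational coefficients, Theorem 2 shows that the existence of a CLF is decidable. Theorem 3 shows that no finite combination of polynomial sign tests answers the question.

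Sections 2 and 3 derive the necessary and the sufficient conditions. Section 4 collects them in the flow diagram and treats the systems that are not regular. Section 5 contains the examples. Among the tools, the winding number condition is classical [12], the secant argument is Hopf's [13], and the covering in Section 3.1 resembles the patches of Ancona and Bressan [14].

## 2 Necessary Conditions

Let $X=\mathbb R^2\setminus\{0\}$. In this section $V$ is a CLF, $k$ is Sontag's feedback, and $F=f+kg$. Thus $F$ is smooth on $X$ and $dV\cdot F<0$ there.

### 2.1 Crossing rules

The function $V$ is proper and has no critical point in $X$. The orbits of $F$ therefore identify $X$ with the product of a level set and a line. The level sets are Jordan curves, and $F$ has winding number one about the origin.

Put $\Delta=\det(g,f)$ and $C=\{x\in X:\Delta(x)=0\}$. We call the nonconstant orbits of $g$ *leaves*. Outside $C$, all velocities $F_u$ cross a leaf in the same sense. At a point of $C$ they lie on one line, on which $F$ selects a direction.

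Fix $K$ with $A+bK$ Hurwitz. Since $\Delta=-x_2+O(|x|^2)$, a small circle meets $C$ in two points. Let $\sigma_1,\sigma_2$ be the signs of $\langle F,g\rangle$ there. The component of $F$ normal to $g$ has the sign of $\Delta$. Hence the winding number is $\pm(\sigma_1-\sigma_2)/2$, with a sign in front that does not depend on the feedback. Only one pair of signs gives the value one. So $F$ and $f+(Kx)g$ have the same direction on $C$ near the origin.

A *crossing rule* is a continuous unit vector field $e$ on $C$ with two properties:

- each $e(x)$ is the direction of some $F_u(x)$;
- near the origin, $e$ is the direction of $f+(Kx)g$.

Given a rule, call $(x,u)\in X\times\mathbb R$ *admissible* if $x\notin C$ or $F_u(x)$ is a positive multiple of $e(x)$. Admissible pairs form an open set. At each $x$ the admissible inputs form a nonempty interval, and their velocities are nonzero. An *admissible path* is a trajectory with piecewise constant input that is admissible on each closed piece.

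Let $x^TPx$ be a Lyapunov function of $A+bK$. Choose a sublevel set $E$ so small that, on $E\setminus\{0\}$, the feedback $Kx$ is admissible and strictly decreases $x^TPx$. Let $Z$ be the set of points of $X$ from which no admissible path reaches $\operatorname{int}E$. It is closed, misses $\operatorname{int}E$, and is invariant under admissible paths.

For the rule $e=F/|F|$, every pair with $dV\cdot F_u<0$ is admissible. Sampling and holding $k$ with a small step decreases $V$ at a uniform rate between any two level curves. This proves:

**(N1)** *If a CLF exists, then $Z=\emptyset$ for some crossing rule.*

### 2.2 The conic of equilibria

For the rest of Section 2 the system is regular. Write
$$M_u=A+uN,\qquad d(u)=\det M_u,\qquad t(u)=\operatorname{tr}M_u.$$
Let $J$ be the component of $\{d\neq0\}$ that contains $0$. Call $u$ a *focus value* if $t(u)^2<4d(u)$.

By (4), $A$ and $N$ have no common eigenvector, and the conic $\mathcal S=\{(u,\lambda):\det(M_u-\lambda I)=0\}$ is nondegenerate. In particular, $t^2-4d$ has only simple zeros. The substitution $(x,u)\mapsto(-x,-u)$ replaces $N$ by $-N$, and we use it freely.

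Let $x_*=-N^{-1}b$, $z=x-x_*$ and $q=Ax_*$, so that $g=Nz$ and $F_u=M_uz+q$. Define the polynomials
$$\zeta(u)=\operatorname{adj}(M_u)\,q,\qquad \omega(u)=\det(\zeta,N\zeta),\qquad p(u)=\det(N\zeta,M_uN\zeta).\tag{5}$$
Their degrees are at most $1$, $2$ and $3$, and $p(0)=-a_0^2$. The determinant of the two coefficients of $\zeta$ is a nonzero multiple of $n_{11}$. Thus $\zeta(u)$ never vanishes and turns monotonically through a total angle $\pi$.

The equilibrium for the input $u$ is $x(u)=x_*-\zeta(u)/d(u)$. These points and $x_*=x(\pm\infty)$ form the nondegenerate conic $C\cup\{0\}$. A line through $x_*$ contains at most one other point of it. As $u$ approaches a root of $d$, the point $x(u)$ tends to infinity along a kernel ray of the singular matrix. We call such an arc an *end*. At $x(u)$ we have
$$F_w=(w-u)g,\qquad x'=-M_u^{-1}g,\qquad \det(g,x')=p/d^3.\tag{6}$$

We use polar coordinates $z=\rho v$, with $v=(\cos\theta,\sin\theta)$. Put $W(z)=\det(z,Nz)$. On a sector where $W\ne0$, the angle $\theta$ is a coordinate along the leaves. The form $\det(dz,Nz)/W(z)$ is the differential of a first integral $H=\log\rho+\varphi(\theta)$ of $g$. Define
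$$\lambda(v)=\frac{\det(Av,Nv)}{W(v)},\qquad \hat u(v)=-\frac{\det(v,Av)}{W(v)}.$$
Then $M_{\hat u(v)}v=\lambda(v)v$. The map $v\mapsto(\hat u,\lambda)$ identifies the lines on which $W\ne0$ with the points of $\mathcal S$, and $|\hat u|\to\infty$ at an eigenray of $N$. Moreover,
$$\det(v,M_uv)=(u-\hat u(v))\,W(v).\tag{7}$$
This is the angular velocity of the linear flow $M_u$. The eigenline of the larger of two real eigenvalues attracts that flow. Hence, along such eigenlines, $\hat u$ increases in the direction of $g$.

For every input, $\dot H=-\Delta/W$. On a ray that meets the conic at radius $\rho_C$, we have $\lambda\neq0$ and
$$\dot H=\lambda(v)\,(1-\rho_C/\rho).\tag{8}$$
By (6), the function $h(u)=H(x(u))$ satisfies
$$h'=-\frac{p}{d\,\omega}.\tag{9}$$

Suppose $p(u)=0$ and $d(u)\ne0$. Then the leaf is tangent to $C$, and $g$ is an eigenvector of $M_u$. So $\omega(u)\neq0$, since there is no common eigenvector. Let $\mu'$ be the eigenvalue of $g$, and $\mu$ the other one. From (6) and the linearization of (8),
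$$x'=-g/\mu',\qquad \mu\mu'=d,\qquad \mu=\lambda\ \text{ on the ray through }x(u).\tag{10}$$

For any crossing rule write $e(x(u))=s(u)\,g/|g|$. The sign $s$ is locally constant. The input $0$ gives the signs $-\operatorname{sgn}u$ and the winding number $\operatorname{sgn}a_0$. Section 2.1 and continuity at $x_*$ therefore give
$$s(u)=-\operatorname{sgn}(a_0u)\ \text{ on }J\setminus\{0\},\qquad s(u)=-\operatorname{sgn}u\ \text{ for large }|u|.\tag{11}$$
If $a_0<0$ and $\det N<0$, then $J$ is unbounded and the two formulas conflict. Hence:

**(N2)** *If $a_0<0$, a CLF can exist only if $\det N>0$.*

For $a_0>0>a_1$ we define a parameter $u_*$. If $t$ has a zero in $J$, then $u_*$ is that zero. Otherwise, if $J\neq\mathbb R$ and $J$ contains a focus value, $u_*$ is either finite endpoint of $J$. In all other cases $u_*$ is undefined.

### 2.3 Obstructions at infinity

Call a sector $S$ a *trap* if $W\ne0$ and $\lambda>0$ in $S$, and each boundary ray is of one of two kinds:

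1. It is an eigenray of $N$, and the leaves of $S$ tend to infinity as they approach its direction.
2. It is the asymptotic direction of an end of $C$. At every end with this direction, the angular component of $F$ points toward $S$.

A trap cannot exist. To see this, enlarge $S$ slightly across the rays of the second kind. In the enlarged sector $\varphi$ is bounded above, and it tends to $-\infty$ at rays of the first kind. For large $\eta$, the set $\{H\ge\eta\}$ thus lies far out and stays away from the eigenrays. It meets $C$ only in the stated ends, which are transversal to the leaves.

Let $\Omega$ be its closed part bounded by these ends and containing the middle of $S$. On $\Omega\setminus C$ we have $\dot H>0$. The minimum of $V$ over $\Omega$ is not attained on $C$, because there the leaf enters $\Omega$ in the direction of $F$. At the minimum, therefore, $L_gV=0$ and $L_fV<0$. The flow of $f$ stays in $\Omega$ for a short time and lowers $V$, a contradiction. The same proof applies if all leaves are closed and $\lambda>0$ everywhere.

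We now find traps in four situations.

*(a) A node.* Suppose $N$ has real negative eigenvalues and $d$ has real roots $u_-\le u_+$ with $u_+>0$. Suppose also that no focus value lies in $(-\infty,u_+]$.

Follow the branch of $\mathcal S$ that starts at $u=-\infty$ with the larger eigenvalue. The eigenvalues are real and distinct for $u<u_+$. Both are positive for $u<u_-$, and they have opposite signs on $(u_-,u_+)$. So the larger one is positive on $(-\infty,u_+)$.

If $t(u_+)\le0$, it vanishes at $u_+$. If $t(u_+)>0$, both eigenvalues are positive beyond $u_+$ until they merge, and they must merge because $t\to-\infty$. The branch then returns along the smaller eigenvalue. In either case its first zero lies over $u_+$.

The directions traversed form two opposite sectors. Let $S$ be the one bounded by the end $u\downarrow u_+$. By the remark after (7), the field $-g$ moves the points of $S$ toward its eigenray, and it sends them to infinity. By (11), $F$ has the direction of $-g$ at this end. If $u_-=u_+$, the same holds at the second end. Thus $S$ is a trap.

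*(b) A saddle.* Suppose $a_0>0>\det N$, $t>0$ on $J$, and $J$ contains no focus value. Then there are no focus values at all, and the larger eigenvalue of $M_u$ is always positive. Its eigenvectors fill a sector between two eigenrays of $N$. This sector is a trap.

*(c) A centre.* Suppose $a_0>0$, $J=\mathbb R$ and $t$ is a positive constant. Then all leaves are closed. Every real eigenvalue of every $M_u$ is positive, so $\lambda>0$ everywhere.

These cases cover every system with $a_0>0>a_1$ for which $u_*$ is undefined. Indeed, $t>0$ on $J$ for such a system. If $J=\mathbb R$, we are in (c), and if $\det N<0$, in (b). Otherwise $J$ is a half-line without focus values, so $N$ has real eigenvalues. After normalizing $\operatorname{tr}N<0$, we have $J=(-\infty,u_-)$ and are in (a). Hence:

**(N3)** *If $a_0>0>a_1$, a CLF can exist only if $u_*$ is defined.*

*(d) The case $a_0<0<\det N$.* Now $J=(u_-,u_+)$ is bounded. The conic is a hyperbola, with one branch $x(J)$ and one branch through $x_*$. Normalize $\operatorname{tr}N\le0$. If there is no negative focus value, (a) applies.

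Otherwise let $u_F<0$ be a focus value. Let $S$ be the maximal sector, around an unstable eigenvector $v_+$ of $A$, in which $W\ne0$ and $\lambda>0$. It contains no stable eigenvector of $A$, and $\hat u>u_F$ in it. At a bounding eigenray of $N$ we would have $\hat u\to+\infty$ and hence $\lambda\to-\infty$, which is impossible. So $S$ is one of the four sectors cut out by the kernels of $M_{u_\pm}$.

For any focus value $u$, the quadratic form $\det(v,M_uv)$ is definite, with the sign of $-(1+n_{12}u)$. Applying (7) to $v_+$ shows that $\det(Nv,Av)$ has the sign of $u(1+n_{12}u)$ in $S$.

At the tangent direction $(1,0)$ of the hyperbola, $\det(Nv,Av)=-a_0n_{11}$. Tangent directions lie in the two sectors bounded by ends of different branches. Therefore $\pm S$ are those two sectors exactly when
$$n_{11}\,u\,(1+n_{12}u)>0.\tag{12}$$

If (12) fails, one of $\pm S$ is bounded by the two ends of the branch through $x_*$. By (11), $F$ has the direction of $Ax$ there. The angular flow of $A$ points into this sector at both boundary rays, so it is a trap. Hence:

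**(N4)** *If $a_0<0$, a CLF can exist only if some focus value $u$ satisfies $u\operatorname{tr}N\ge0$ and (12).*

### 2.4 A parity condition

Let $\gamma$ be an injective regular curve from the origin to infinity. Let $\beta$ be a continuous determination of the angle from $-F$ to $\gamma'$, with $|\beta|<\pi$ near the origin. We claim that $|\beta|<\pi$ at arbitrarily late times.

Straighten $-F$ to the vertical direction on the cylinder $X$, with height $\log V$, and lift to the plane. Choose a small and a large regular value of $V\circ\gamma$. Keep the part of $\gamma$ that ends at its first visit to the upper level and starts at its last preceding visit to the lower level.

The secant direction is continuous on the triangle of ordered pairs of times, and equals the tangent direction on the diagonal. On the other two sides it points upward. The angle from the vertical therefore ends in $(-\pi/2,\pi/2)$, as it began. The inequality $|\beta|<\pi$ does not depend on coordinates, so the claim follows.

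Now let $a_0>0>a_1$ and normalize $u_*>0$. Let $\nu$ be the number of sign changes of $p$ on $(0,u_*)$, and suppose $\nu$ is odd.

Start $\gamma$ along $x(u)$, $0\le u<u_*$. There $-F$ has the direction of $g$, and $t,d>0$. By (6) and (10), $\beta$ is never $0$ modulo $2\pi$, and it crosses $\pi$ modulo $2\pi$ exactly at the sign changes of $p$. After a possible reflection, $\beta$ starts in $(0,\pi)$ and lies in $(\pi,2\pi)$ near $u_*$. If $u_*$ is an endpoint of $J$, this contradicts the claim. Otherwise $t(u_*)=0$, and we continue $\gamma$ as follows.

If $J\neq\mathbb R$, continue along the conic to infinity. At tangencies beyond $u_*$ in $J$ we have $\mu'<0$, so $\beta\equiv0$ modulo $2\pi$. If $\sup J=\infty$, the curve also passes through $x_*$ and then runs from $u=-\infty$ to the first root of $d$.

- At $x_*$ we have $F=q$, and the tangent is $N^{-1}q$. These are not positively parallel, since $\det N>0>\operatorname{tr}N$.
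- On the last arc $s=1$ and $\mu'>0$, so again $\beta\equiv0$ at tangencies.

Thus $\beta$ remains in $(\pi,3\pi)$, a contradiction.

If $J=\mathbb R$, the conic is an ellipse. Continue to $y=x(u')$ with $u'$ slightly above $u_*$, so that $G=F_{u'}$ is a stable focus. Leave the ellipse along its tangent ray at $y$. Use linear coordinates in which $G$ is a rotation combined with a contraction. Far from the ellipse, bend the ray, always moving away from $y$, until it follows an orbit of $-G$.

On this continuation $\Delta\neq0$, so $F$ and $G$ are never parallel. By (6), the angle from $-F$ to $-G$ starts at $0$, so it stays in $(-\pi,\pi)$. The angle from $-G$ to $\gamma'$ starts in $(\pi,2\pi)$, is constant on the ray, and ends at $2\pi$. Eventually $\beta\in(\pi,3\pi)$, again a contradiction. Hence:

**(N5)** *If $a_0>0>a_1$, a CLF can exist only if $\nu$ is even.*

### 2.5 Two sign changes

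Let $\nu=2$, with sign changes $0<u_1<u_2<u_*$. The preparations in this subsection hold for every crossing rule and will also be used in Section 3.

We first show that $\omega\ne0$ on $[u_1,u_2]$. Take $u_F=u_*$ if $u_*\in J$, and otherwise any focus value in $J$. Let $\epsilon$ be the sign of the definite form $\det(v,M_{u_F}v)$. At a zero of $\omega$, the vector $\zeta$ is an eigenvector of $N$, so $p$ has sign $\epsilon$.

The polynomial $p$ also has sign $\epsilon$ just below $u_*$. This is clear if $u_F=u_*$. At an endpoint of $J$ we have $\omega(u_*)\neq0$ and $h\to+\infty$, so by (9) the sign of $p$ is $-\operatorname{sgn}\omega(u_*)$. This equals $\epsilon$, by (7) applied to the kernel vector $\zeta(u_*)$. Consequently $p$ has sign $-\epsilon$ on $(u_1,u_2)$, and $\omega\neq0$ on $[u_1,u_2]$.

Let $\Sigma\supset[u_1,u_2]$ be the maximal interval on which $d\,\omega\ne0$. The function $h$ is unbounded at both ends of $\Sigma$:

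- At a zero of $\omega$, (9) has a pole.
- At a root of $d$, the radius $\rho$ tends to infinity while $W(v)$ stays away from zero.
- At $u=\pm\infty$, we have $|h'|\ge\mathrm{const}/|u|$. Indeed $\deg p\ge2$, and the cubic coefficient of $p$ is $\det N$ times the quadratic coefficient of $\omega$.

Label the ray through $x(u)$ by $u$, and replace $H$ by $(\operatorname{sgn}\omega)H$. Then $(u,H)$ are coordinates on the sector over $\Sigma$. The leaves are horizontal, and the conic is the graph of $h$, with $h'=-p/(d|\omega|)$. It has a maximum at $u_1$ and a minimum at $u_2$.

By (10), $\lambda>0$ on this sector. Equations (8), (10) and (11) now give:
$$\operatorname{sgn}\dot H=\operatorname{sgn}(H-h(u)),\qquad e\text{ points horizontally away from }u=0.\tag{13}$$
A third zero $u_3$ of $p$ in $\Sigma$ must be negative, since a zero beyond $u_*$ would have $\mu<0$.

Suppose such a zero exists and $h(u_3)\ge h(u_2)$. Choose $u_L<u_3$ with $h(u_L)=h(u_1)$, and $u_R\in(u_1,u_2]$ with $h(u_R)=h(u_3)$. Consider the compact set
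$$\Omega=\{u_L\le u\le u_R,\ \ h(\min(u,u_3))\le H\le h(\max(u,u_1))\}.$$
Its boundary consists of two arcs of $C$ and two leaf segments. By (13), from every boundary point there is a curve in $\Omega$ with initial direction $-F$. So $V$ cannot attain its maximum over $\Omega$ on the boundary. It cannot do so in the interior either, since its only critical point is its minimum. Hence:

**(N6)** *If $\nu=2$ and $p$ has a third zero $u_3\in\Sigma$, a CLF can exist only if*
$$\int_{\min(u_2,u_3)}^{\max(u_2,u_3)}\frac{p(u)}{d(u)\,|\omega(u)|}\,du<0.\tag{14}$$

## 3 Sufficient Conditions

### 3.1 Construction of a feedback

In this subsection the system need not be regular. Fix a crossing rule with $Z=\emptyset$. Admissible feedbacks on $X$ exist by a partition of unity. They form a convex set, so they all give winding number one.

Call a smooth Jordan curve around the origin *inward* if at each of its points some admissible velocity points strictly inside.

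*Step 1: there are inward curves outside every disc.* Consider a short piece of an admissible path, with constant input. In a flow box it is a segment $[0,T]\times\{0\}$. Surround it by a thin smooth convex disc that is widest at $T$. The velocity points strictly into this disc, except in an arbitrarily small neighbourhood of the endpoint.

Apply this construction backwards along paths from the circle $|x|=R$ into its interior. By compactness we obtain finitely many discs $D_i$, with constant admissible inputs $w_i$, whose interiors cover the circle. Each point of $\partial D_i$ lies in $\{|x|<R\}$, lies in the interior of another disc, or has $F_{w_i}$ pointing strictly into $D_i$. After small translations, the boundaries meet transversally and without triple points.

Let $\Gamma$ be the outer boundary of $\{|x|\le R\}\cup\bigcup D_i$, oriented counterclockwise. Along its arcs, the angle $\alpha$ from the tangent to $F_{w_i}$ lies in $(0,\pi)$. At each corner, $\Gamma$ turns right by some $\chi\in(0,\pi)$. Denote the incoming and outgoing angles by $\alpha_-$ and $\alpha_+$, and put
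$$\delta=\alpha_+-\alpha_--\chi\in(-2\pi,\pi).$$
Linear interpolation of the two inputs turns the velocity through an angle $\delta_0\in(-\pi,\pi)$ congruent to $\delta$. Thus $\delta_0-\delta\in\{0,2\pi\}$.

By the theorem on turning tangents, the total rotation of the velocity along $\Gamma$ is $2\pi+\sum(\delta_0-\delta)$. The winding number is one, so $\delta_0=\delta$ at every corner.

Now turn the tangent by $-\tau\chi$ and the velocity by $\tau\delta$, for $0\le\tau\le1$. The angle between them is $(1-\tau)\alpha_-+\tau\alpha_+\in(0,\pi)$. So for every intermediate tangent, at least one of the two velocities points strictly inside. Rounding the corners in small neighbourhoods gives an inward curve.

*Step 2: two nested inward curves can be joined by an orbit.* Take an admissible path from outside the outer curve to inside the inner one. By Sard's theorem we can perturb its initial point so that it meets both curves transversally and never at a switching time. Keep one part that crosses the annulus.

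Divide this part into short embedded arcs. Follow the first until it meets a later one, switch to the last arc through that point, and repeat. The result is an injective admissible path across the annulus.

At a corner $c$ of this path the two velocities are not opposite. Choose a linear form $\ell$ positive on both, and interpolate the two inputs across the strip $|\ell(x-c)|<\varepsilon$. This defines a smooth admissible feedback near the path. Crossing a strip takes time $O(\varepsilon)$. For small $\varepsilon$, an orbit of this feedback therefore crosses the annulus, transversally at both ends. Nearby orbits do the same.

*Step 3: gluing.* Choose nested inward curves $\Gamma_0=\partial E,\Gamma_1,\Gamma_2,\dots$ tending to infinity, and disjoint crossing orbits for the annuli between them. We require a feedback with the following properties:

- it is admissible, and points strictly inward on every $\Gamma_j$;
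- it has the values from Step 2 on the crossing orbits;
- it strictly decreases $x^TPx$ on $E\setminus\{0\}$ and equals $Kx$ near the origin.

These conditions are pointwise convex and locally solvable. A partition of unity gives a smooth solution on $\mathbb R^2$.

If a closed-loop orbit remained in one annulus, the Poincaré–Bendixson theorem would give a periodic orbit there. That orbit would enclose the only equilibrium, and would therefore meet the crossing orbit, which is impossible. So every orbit enters $E$, and the origin is globally asymptotically stable. The converse Lyapunov theorem [15] gives a smooth, proper, strict Lyapunov function for the closed loop, and this is a CLF. Hence:

**(S1)** *If $Z=\emptyset$ for some crossing rule, there is a CLF and a smooth globally stabilizing feedback that is admissible for this rule.*

It remains to show that $Z$ is empty under the conditions of Section 2.

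### 3.2 Sliding along the conic

Large constant inputs approximate motion along a leaf. Since $Z$ is closed, it is invariant under both directions of this motion outside $C$. At a point of $C\cap Z$ with $g\neq0$, it contains a short half-leaf in the direction $e$.

Let $U\subset X\setminus C$ be a connected open set carrying a first integral $H$ of $g$, with connected level sets and $L_fH>0$. Then $Z\cap U$ is a relatively closed union of level sets. With each level it contains all slightly higher ones. Therefore
$$Z\cap U=\{H\ge\eta\}\quad\text{for some }\eta\in[-\infty,\infty].\tag{15}$$

Assume again that the system is regular. Let $x(u_0)\in Z$ with $u_0\in J\setminus\{0\}$. Take a local first integral whose differential is a positive multiple of $\det(g,\cdot)$.

Suppose first that $p$ does not change sign at $u_0$. Then the nearby leaves cross $C$ once. On the side into which $e$ points, $\dot H$ has the sign of $sp$. By (6), $H(x(u))$ has a derivative with the sign of $pd$. So the drift moves the parameter of the leaf in the direction $s\operatorname{sgn}d=-\operatorname{sgn}u_0$. By (15) and closedness, $Z$ contains $x(u)$ for $u$ slightly closer to $0$.

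Suppose next that $p(u_0)=0$ and $\mu<0$. By (10) and (11), $e$ points along $C$ toward the origin. The half-leaf in $Z$ runs beside this part of $C$, and by (8) the drift carries it toward $C$. Again (15) gives the same conclusion.

Since $Z$ is closed and misses $\operatorname{int}E$, we obtain:

**(S2)** *If $x(u_0)\in Z$ with $u_0\in J$, then $p$ has a sign change with $\mu>0$ between $0$ and $u_0$, possibly at $u_0$. For the one nearest to $u_0$, the corresponding point of $C$ lies in $Z$.*

### 3.3 The case $a_0<0$

Assume the conditions in (N2) and (N4). Use the rule with $s=\operatorname{sgn}u$ on $J$ and with the direction of $Ax$ on the other branch. The input $0$ is admissible outside $x(J)$. The sectors $\pm S$ of Section 2.3(d) are each bounded by one end of each branch.

Suppose $Z\neq\emptyset$, and follow the flow of $A$ from a point of $Z$. The orbit cannot converge to the origin within $Z$. So it either meets $x(J)$ or tends to infinity in the direction $\pm v_+$. In the second case, a leaf far out leads across $\pm S$ to an end of $x(J)$ without meeting $C$ earlier. In both cases $Z$ meets $x(J)$.

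By (S2), some zero $u\in J$ of $p$ has $\mu>0$. This $\mu$ is the larger eigenvalue of $M_u$. By continuity in $u\in J$, its eigenline lies in $\pm S$.

The quadratic form $\det(Av,Nv)-\mu W(v)$ therefore vanishes inside $S$. It has the same strict sign on both boundary rays, so all its zero lines lie in $\pm S$. By (10), however, it also vanishes on the ray through $x(u)$. That ray lies in the sector bounded by the two ends of $x(J)$, which is neither $S$ nor $-S$. This contradiction shows that $Z=\emptyset$.

### 3.4 The case $a_0>0$

If $a_1>0$, the input $0$ stabilizes. If $a_1=0$, put $V_0=a_0x_1^2+x_2^2$ and use the Jurdjevic–Quinn feedback $u=-L_gV_0$ [16]. Along a nonzero orbit of $A$, the function $L_gV_0$ has the nonzero first harmonic $2x_2$. LaSalle's principle gives global asymptotic stability, and hence a CLF.

Let $a_1<0$ and $u_*>0$. Assume that $\nu=0$, or that $\nu=2$ and (14) holds whenever $u_3\in\Sigma$ exists. Use the rule $e=Ax/|Ax|$. By (6), a constant input $w$ is admissible outside the arc of equilibria with parameters between $0$ and $w$.

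Suppose $Z\ne\emptyset$. We first show that $Z$ meets the conic.

- If $t(u_*)=0$ and $u_*\in J$, choose $w$ slightly above $u_*$. Then $M_w$ is Hurwitz and $p\ne0$ on $[u_*,w]$. Orbits of $F_w$ converge to $x(w)$, so $Z$ meets $x([0,w])$.
- If $u_*$ is an endpoint of $J$, note that $Z$ is unbounded, because it is invariant under the source $A$. For a focus value $w\in J$, orbits of $F_w$ that start far out are admissible and spiral to infinity. They cross the unbounded arc $x((0,u_*))$, so $Z$ meets that arc.

For $\nu=0$ this contradicts (S2). For $\nu=2$ it shows that $x(u_1)$ or $x(u_2)$ lies in $Z$. We use the coordinates of Section 2.5.

From $x(u_1)$, the half-leaf to the right lies in $Z$. It meets the graph again beyond $u_2$, because $h\to+\infty$ at the right end of $\Sigma$. By (S2), $x(u_2)\in Z$ in either case.

From $x(u_2)$, the half-leaf to the right lies below the graph. By (13) and (15), $Z$ contains nearby points at all levels slightly below $h(u_2)$. On the increasing arc to the left of $u_1$, the infimum of $h$ is $-\infty$ or $h(u_3)$. By (14), it is smaller than $h(u_2)$.

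One of these leaves, followed to the left, therefore meets that arc at a point $x(u')\in Z$. The polynomial $p$ has no sign change between $0$ and $u'$ or at $u'$. This contradicts (S2), so $Z=\emptyset$.

## 4 Flow Diagram

### 4.1 Regular systems

Compute $d(u)=\det(A+uN)$, $t(u)=\operatorname{tr}(A+uN)$ and the polynomials (5). Recall that $J$ is the component of $\{d\ne0\}$ containing $0$, and that focus values satisfy $t^2<4d$.

1. **Is $a_0>0$?** If so, go to 3. Otherwise go to 2.
2. **Is $\det N>0$, and does some focus value satisfy $u\operatorname{tr}N\ge0$ and $n_{11}u(1+n_{12}u)>0$?** If so, answer YES. Otherwise answer NO.
3. **Is $a_1\ge0$?** If so, answer YES. Otherwise go to 4.
4. **Does $t$ vanish in $J$?** If so, let $u_*$ be its zero and go to 6. Otherwise go to 5.
5. **Is $J\ne\mathbb R$, and does $J$ contain a focus value?** If so, let $u_*$ be a finite endpoint of $J$ and go to 6. Otherwise answer NO.
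6. **How often does $p$ change sign strictly between $0$ and $u_*$?** If never, answer YES. If once or three times, answer NO. If twice, let $u_2$ be the sign change farther from $0$ and go to 7.
7. **Does $p$ have a third real zero $u_3$, with $d\,\omega\ne0$ on the closed interval between $u_2$ and $u_3$?** If not, answer YES. Otherwise answer YES exactly when (14) holds.

Sections 2 and 3 prove the following result.

**Theorem 1.** *For a regular system (1), (2), the following are equivalent:*

- *the flow diagram answers YES;*
- *a CLF exists;*
- *a feedback of class $C^\infty(\mathbb R^2)$ makes the origin globally asymptotically stable.*

By (N1) and (S1), the last two statements are equivalent without regularity.

### 4.2 The remaining systems

Let (1), (2) have rational coefficients, with no further restriction. On each of the finitely many components of $C\cap\{g\ne0\}$, a crossing rule equals $\pm g/|g|$. At zeros of $g$ it equals $f/|f|$. Real quantifier elimination [17] lists all rules and finds an ellipse $E$ for each. By (N1) and (S1), it suffices to decide whether $Z=\emptyset$ for a given rule.

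After an affine change of coordinates with real algebraic coefficients, $g$ is a constant multiple of one of the following fields.

| Field | First integral $H$ |
|---|---|
| $(\ell(z),0)$, $\ell$ affine | $z_2$ |
| $(1,z_1)$ | $z_2-z_1^2/2$ |
| $(1,z_2)$ | $\log\lvert z_2\rvert-z_1$ |
| $(z_1,\kappa z_2)$, $\kappa\ne0$ | $\log\lvert z_2\rvert-\kappa\log\lvert z_1\rvert$ |
| $(z_1,z_1+z_2)$ | $z_2/z_1-\log\lvert z_1\rvert$ |
| $(\kappa z_1-z_2,\ z_1+\kappa z_2)$ | $\log\lvert z\rvert-\kappa\arg z$ |

Each $H$ is smooth off the axes and has a rational differential. It tends to $+\infty$ or $-\infty$ as $|z_2|\to\infty$.

*Subdivision.* Cut the plane along the axes, $C$, $\partial E$ and the zero set of $\partial H/\partial z_2$. Add finitely many vertical lines and vertices, including the point $x=0$. We can arrange that each face lies between two graphs, possibly infinite, over an interval. We can also arrange that along each edge, each of the following vanishes identically or nowhere: $\Delta$, the normal components of $f$ and $g$, and the derivative of $H$ where it is defined.

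On a face $U$ choose $H_U=\pm H$ with $L_fH_U>0$. It extends continuously to the edges, with values in $[-\infty,\infty]$. It is strictly monotone in $z_2$, and its top and bottom boundary values are monotone in $z_1$. Each level set is therefore a graph over an interval, and (15) applies.

*Invariant edges.* Suppose both $f$ and $g$ are tangent to some edge. The irreducible polynomial of that edge then divides its derivatives along $f$ and $g$. Its zero set is invariant for all inputs. It misses the origin, from which an open set is reachable by controllability of $(A,b)$. So no CLF exists.

Otherwise every edge can be crossed transversally by an admissible velocity, and the permitted directions are constant along the edge. A nonempty $Z$ then meets a face.

*Thresholds.* We claim that $Z\ne\emptyset$ exactly when there are numbers $\eta_U\in[-\infty,\infty]$ such that:

1. $\eta_U=+\infty$ for all faces in $E$, and $\eta_U<\sup H_U$ for some face;
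2. at each edge point $y$ where crossing from $U$ to $U'$ is permitted, $H_U(y)>\eta_U$ implies $H_{U'}(y)\ge\eta_{U'}$.

If $Z\ne\emptyset$, take the numbers from (15), with $+\infty$ for faces that miss $Z$. They satisfy both conditions, since $Z$ is closed and invariant.

Conversely, suppose such numbers exist and $Z=\emptyset$. Take the feedback from (S1). By Sard's theorem, almost every closed-loop orbit avoids the vertices and crosses the edges transversally. Start one in the nonempty open set $\bigcup_U\{H_U>\eta_U\}$. The functions $H_U$ increase strictly, so by the second condition the orbit returns to this set after each crossing. It never enters a face in $E$, a contradiction.

*Effectivity.* Along an edge, the pair $(H_U,H_{U'})$ is constant or traces an open interval of a line of slope $\pm1$. The offsets of these lines are $0$ or $\pm2\pi\kappa$. The ends of the intervals and the numbers $\sup H_U$ are infinite or are limits of $\pm H$ along algebraic arcs.

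Puiseux expansion computes each finite constant in the form
$$\beta_0+\sum_j\beta_j\log\alpha_j,\qquad \alpha_j\ne0,\ \beta_j\ \text{algebraic}.$$
After fixing which thresholds are infinite, the two conditions form a first-order statement of linear real arithmetic in these constants. Fourier–Motzkin elimination reduces it to the signs of finitely many numbers of the same form.

By Baker's theorem [18, Theorem 3.1], such a number is either zero or exceeds an effectively computable positive bound in modulus. Numerical approximation therefore determines its sign. We have proved:

**Theorem 2.** *There is an algorithm that decides, for every system (1), (2) with rational coefficients, whether a CLF exists, and hence whether a smooth globally stabilizing feedback exists.*

## 5 Example

We first keep the matrix $N$ of the example in [1] and replace the drift by a saddle:
$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad N=\begin{pmatrix}1&1\\-1&1\end{pmatrix}.$$
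The system is regular, with $a_0=-1$ and $\det N=2$. The focus value $u=2$ passes question 2, so a CLF exists. All these conditions survive small perturbations. If $N$ is replaced by its transpose, the focus values are $|u|>1$ and $u(1-u)<0$ for all of them. That system has no CLF.

The second example reaches question 7. For parameters $m$ and $r>0$, define
$$s_1=m-r,\qquad s_3=m+r,\qquad \frac1{s_2}=1-\frac1{s_1}-\frac1{s_3},$$
$$\alpha=1+s_1+s_2+s_3,\qquad \gamma=s_1s_2s_3,\qquad Q(s)=s^2-\alpha s+\gamma.$$
Let $\mathcal P$ be the open semialgebraic set on which
$$0<s_1<s_2<s_3<\frac{2\gamma}{\alpha-1},\qquad \alpha^2<4\gamma.$$
It contains all $(m,r)$ with $r$ small and $|m-3|\le r^2$, since then $s_2=3+O(r^2)$. Consider
$$\dot z_1=z_2-1+wz_1,\qquad \dot z_2=-\gamma z_1+(\alpha+1)z_2-1+w(z_1+z_2).$$
For $s>0$, the input $w=\gamma/s-\alpha$ has the equilibrium $z=(s,s^2)/Q(s)$. Move the equilibrium with $s=s_0:=(s_1+s_2)/2$ to the origin, and measure the input from its value there. This gives a system (1) whose coefficients are rational in $m$ and $r$.

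A first integral of $g$ is $z_2/z_1-\log z_1$. Along the equilibria it equals
$$h(s)=s+\log\frac{Q(s)}s,\qquad h'(s)=\frac{(s-s_1)(s-s_2)(s-s_3)}{s\,Q(s)}.$$
Since $h'(s_0)\ne0$, the linear part is controllable. We have $d=w^2+\alpha w+\gamma>0$, so the conic is an ellipse, and this forces $n_{11}\ne0$ in the normal form. The only eigenline of $N$ is not an eigenline of $A$. Thus the system is regular.

We now follow the diagram.

1. We have $a_0>0$ and $J=\mathbb R$.
2. The trace $2\gamma/s-(\alpha-1)$ is positive at $s_0$ and vanishes beyond $s_3$.
3. There are two sign changes in between, at $s_2$ and $s_3$.
4. The third zero is $s_1$, and $W=z_1^2\neq0$ along the arc.

So a CLF exists exactly when $h(s_1)<h(s_3)$.

At a zero of $h'$ we have $Q(s)/s=\gamma/s^2-1$. With $D=s_1s_3-s_1-s_3>0$, this equals $2(m+r^2+mr)/D$ at $s_1$ and $2(m+r^2-mr)/D$ at $s_3$. The condition becomes $m+r^2+mr<e^{2r}(m+r^2-mr)$, that is,
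$$m<\frac{r^2}{r\coth r-1}.\tag{16}$$
For $r=1/2$ the bound is $3.0496\ldots$. The system with $m=3$ has a CLF, and the one with $m=3.1$ has none.

The right side of (16) is $3+r^2/5+O(r^4)$, so its graph lies in $\mathcal P$ for small $r$. If the systems with a CLF formed a semialgebraic set, this graph would be semialgebraic. Then $e^{2r}$ would be an algebraic function on an interval, which it is not. We have proved:

**Theorem 3.** *The set of coefficients for which (1), (2) has a CLF is not semialgebraic, even within the regular systems.*

## 6 Conclusions

For planar bilinear systems with one unbounded input and a controllable linear part, the existence of a CLF can be decided without restricting the form of $V$. For regular systems the decision takes seven questions. Six are algebraic, and the last compares two values of an elementary first integral. In contrast to the quadratic problem of [1], a transcendental test is necessary.

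Systems that violate (4) are covered by the algorithm of Theorem 2, but we have not reduced them to closed form. The feedback is obtained by a gluing construction rather than a formula. Uncontrollable linear parts and bounded inputs are not treated.
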